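# The Polynomial Price of Uniform Coverage: Locally Adaptive Confidence Bands for Random Wavelet Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how narrow a confidence band can be when the target is a random wavelet cascade, a function that is self-similar in law and whose Hölder exponent changes from point to point. We assume non-constant multipliers with moments of all orders and a condition that makes the paths Hölder continuous. At points of exponent $t$, the locally adaptive estimation rate is $n^{-t/(2t+1)}$ up to logarithms. We prove that a band covering the function must have width at least $n^{-\rho(t)-o(1)}$ at typical such points, where
$$\rho(t)=\frac{t-D(t)/\kappa}{2t+1}.$$
Here $D$ is the multifractal spectrum, $t$ is interior to its range, and $\kappa$ is an explicit constant, finite exactly when the multipliers can exceed one. The bound holds in any conditional moment model with a Hellinger-regular submodel, even if the cascade law is known. It cannot be avoided by restricting attention to a set of paths of positive probability. For regression with uniform design, bounded conditional variance and a known wavelet, we construct a band that attains the bound without knowing the cascade law. In regular regression models, no covering band improves on it at typical points by more than a power of $\log n$.

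Keywords: uniform and locally adaptive inference, lower bound, self-similarity, multifractal function.

JEL Classification Codes: C12, C14

## 1. Introduction

Let $Z_i=(Y_i,X_i)$, $i\le n$, be i.i.d. with $X_i\in[0,1]$, and let the function $h_0$ be defined by
$$\mathbb E[m(h_0,Z_i)\mid X_i]=0, \tag{1}$$
as in mean or quantile regression. We are interested in confidence bands for $h_0$ that are narrow wherever $h_0$ is smooth.

If $h_0$ has Hölder exponent $t(x)$ at $x$, the benchmark width is $\xi_n(x)=(\log n/n)^{t(x)/(2t(x)+1)}$. Ito (2025, Theorem 3.9) proposes a quasi-Bayesian band of width $\nu_n\xi_n(x)$, where $\nu_n$ diverges arbitrarily slowly, under a pointwise self-similarity condition. Some restriction is unavoidable (Low, 1997). When smoothness is homogeneous, self-similarity is defended on the ground that natural random series satisfy it almost surely. The pointwise condition, however, holds for no continuous function (Remark 2.3). Could another condition deliver the same width and still admit typical self-similar functions with a varying exponent?

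We answer this question for random wavelet cascades, a standard model of such functions. The size of each wavelet coefficient is that of its parent times an independent copy of a multiplier $W$. We obtain three results.

First, we prove a lower bound for all bands in Hellinger-regular models. If $\Pr(W>1)>0$, the penalty $\nu_n$ must grow like a power of $n$. At typical points of exponent $t$, that power is $D(t)/\{\kappa(2t+1)\}$. Any condition on $h_0$ that secures a smaller penalty therefore excludes almost every path.

Second, in regression with uniform design, we construct a band that attains this exponent for every $t$ interior to the spectrum. It uses the wavelet but not the law of $W$, and its coverage tends to one for almost every path. Hence the locally adaptive width is attainable up to a factor $n^{o(1)}$ if and only if $W\le1$ almost surely.

Third, when both sets of assumptions hold, this band is optimal point by point. A competitor that is narrower by a certain power of $\log n$ on a non-negligible set fails to cover.

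In one lognormal example, almost every point has exponent $1/2$ and the function is estimated there at rate $n^{-1/4+o(1)}$. The best band has width $n^{-1/5+o(1)}$ at those points.

**Literature.** Low (1997) and Genovese and Wasserman (2008) show that adaptation fails when coverage is required over a whole Hölder ball. Giné and Nickl (2010), Hoffmann and Nickl (2011) and Bull (2012) restore global adaptation by removing a negligible set of functions. Armstrong (2021) quantifies the remaining penalty, which depends on the self-similarity constant.

The closest work on local widths is Patschkowski and Rohde (2019), Ročková and Rousseau (2024) and Ito (2025). Under local self-similarity conditions, their widths exceed the local estimation rate by at most logarithmic or slowly diverging factors. Gloter and Hoffmann (2010) study the estimation of multifractal functions in noise. Our penalty is polynomial and, unlike the worst-case bounds above, survives the removal of any null set. We know of no earlier determination of optimal band widths for cascades.

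The cascade model is due to Benzi et al. (1993) and Arneodo, Bacry, and Muzy (1998). Our lower bound combines Low's idea of an undetectable perturbation with the change of measure of Kahane and Peyrière (1976) and Lyons (1997). Power tails for maxima of products on trees are known (e.g. Jelenković and Olvera-Cravioto, 2015). We need a version in which the large coefficient must also stay undetectable, and this can change the tail index.

**Organization of the paper.** Section 2 introduces the cascade and the sampling assumptions. Section 3 states the results, and Section 4 comments on their scope. The proofs are in the appendices.

**Notation.** We identify $[0,1)$ with the circle. A dyadic interval $I$ has length $|I|=2^{-l(I)}$ and parent $I^+$, and $I_j(x)$ is the one of level $j$ containing $x$. We write $|\cdot|$ for Lebesgue measure and set $1/\infty=0$. Constants $C$ may change from line to line.

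## 2. Modeling framework

We first describe the target function and its local smoothness, and then the data.

**2.1. Self-similar functions with varying smoothness.** Let $\psi\in C^r$, with integer $r\ge1$, be a compactly supported orthonormal wavelet whose moments of degree less than $r$ vanish. After an integer shift, $\psi$ is not identically zero on $[0,1]$.

For $I=[k2^{-j},(k+1)2^{-j})$, let $\psi_I$ be the periodization of $\psi(2^jx-k)$. The functions $\phi_I=|I|^{-1/2}\psi_I$ are orthonormal and have mean zero. Fix $S$ such that each $\psi_I$ is supported in $I^*$, the closed $S|I|$-neighborhood of $I$.

Let $W_I$ be independent copies of a random variable $W>0$, and let $\zeta_I$ be fair signs, independent of each other and of the multipliers. Define
$$c_{[0,1)}=1,\qquad c_I=W_Ic_{I^+},\qquad h_0=\sum_I\zeta_Ic_I\psi_I. \tag{2}$$
The wavelet coefficients of $h_0$ are $\beta_I=\zeta_Ic_I|I|^{1/2}$. Let $\Pi$ be the law of $h_0$, and put
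$$\tau(q)=-1-\log_2\mathbb EW^q,\qquad\text{so that}\qquad \mathbb E\sum_{l(I)=j}c_I^q=2^{-j\tau(q)}.$$

**Assumption 2.1.** $W$ is not constant, $\mathbb EW^q<\infty$ for all real $q$, and $\tau(q_0)>0$ for some $q_0>0$.

This assumption is in force throughout. It makes $\tau$ smooth and strictly concave, and it makes $h_0$ Hölder continuous almost surely. Define
$$D(t)=\inf_q\{qt-\tau(q)\},\qquad Q=\{q:\ q\tau'(q)>\tau(q)\},\qquad T=\tau'(Q).$$
The function $D$ is the Legendre multifractal spectrum. The set $Q$ is an open interval containing $0$, and $0<D\le1$ on $T$.

For $q\in Q$, spread the mass $M_I=c_I^q|I|^{-\tau(q)}$ uniformly over each $I$ of level $j$. As $j\to\infty$, these measures converge weakly, almost surely, to a random measure $\mu_q$ whose mean is Lebesgue measure (Kahane and Peyrière, 1976). In particular, $\mu_0$ is Lebesgue measure.

Write $h\in\mathcal C(t,x,M)$ if some polynomial $P$ of degree less than $t$ satisfies $|h(y)-P(y)|\le M|y-x|^t$ for $|y-x|\le1$. For $t\le1$, this is the pointwise Hölder condition of Ito (2025). Let $t(x)$ be the supremum of the $t\le r$ such that $h_0\in\mathcal C(t,x,M)$ for some $M$. The next fact is standard in multifractal analysis, and we prove it for completeness.

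**Proposition 2.2.** *If $q\in Q$ and $\tau'(q)<r$, then almost surely $t(x)=\tau'(q)$ for $\mu_q$-almost every $x$.*

*Proof.* See Appendix A. □

"Typical points of exponent $\tau'(q)$" always refers to the measure $\mu_q$. The Lebesgue-typical value is $t_0=\tau'(0)=-\mathbb E\log_2W$, and $D(t_0)=1$.

**Remark 2.3.** Assumption 3.8 of Ito (2025) requires, at every $x$, that the Haar approximation error $|P_{<j}h(x)-h(x)|$ eventually be at least a positive multiple of $2^{-jt(x)}$, with $t(x)\le1$. Then $[0,1]$ is the union of the sets
$$F_i=\{x:\ |P_{<j}h(x)-h(x)|\ge2^{-j}/i\text{ for all }j\ge i\}.$$
A continuous $h$ equals its average at an interior point of every dyadic interval. If that interval has level at least $i$, a neighborhood of the point misses $F_i$. So each $F_i$ is nowhere dense, and Baire's theorem shows that no continuous function qualifies. Our results thus concern every possible replacement for that assumption.

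**2.2. Data and confidence bands.** Let $P_h$ be the law of one observation when $h_0=h$. We use the same symbol for the law of the sample. The lower bound needs only the first of the following assumptions, and the construction needs only the second.

**Assumption 2.4.** For all continuous $h,h'$, the Hellinger distance between the one-observation laws $P_h$ and $P_{h'}$ is at most $C\|h-h'\|_2$.

**Assumption 2.5.** Under $P_h$, $X$ is uniform and $Y=h(X)+U$, where $\mathbb E[U\mid X]$ is constant and $\mathbb E[U^2\mid X]$ is bounded.

Both hold if $X$ is uniform and $U$ is independent of $X$, with a fixed law of finite variance and finite Fisher information. It does not matter whether (1) normalizes the mean or a quantile of $U$. A lower bound for this family applies to every conditional moment model that contains it.

A *band* $B_n$ assigns to each $x$ an interval $B_n(x)$ whose endpoints are jointly measurable in $x$ and the data. It *covers* $h$ if $h(x)\in B_n(x)$ for all $x$. Our lower bounds use only coverage at Lebesgue-almost every $x$. We write $\mathbb P$ for the joint law of $h_0\sim\Pi$ and a sample from $P_{h_0}$.

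## 3. Optimal local width of uniform confidence bands

We give the lower bound, construct a band, and then compare that band with all others. Define
$$\kappa=\sup\{q+2\tau(q):\ \tau(q)\ge0\},\qquad \rho(t)=\frac{t-D(t)/\kappa}{2t+1}. \tag{3}$$
If $W\le1$ almost surely, $\tau$ is increasing and $\kappa=\infty$. Otherwise $\tau(q)\to-\infty$ as $q\to\infty$, and $0<\kappa<\infty$.

**3.1. Lower bound for arbitrary bands.** The band in the next theorem may depend on $\Pi$ and on the family $(P_h)$. It may also be a credible band from any prior and any quasi-likelihood.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.4 hold. Let $q\in Q$ and $t=\tau'(q)$. For every sequence of bands $B_n$ and every $\delta>0$,*
$$\mathbb P\Big(B_n\text{ covers }h_0\ \text{ and }\ \mu_q\{x:\ |B_n(x)|\le n^{-\rho(t)-\delta}\}\ge\delta\Big)\to0.$$

*Proof.* See Appendix B.1. □

The exponent arises as follows. Near a point of exponent $t$, the coefficients fall below the noise at the level $j$ with $2^j\approx n^{1/(2t+1)}$. About $2^{jD(t)}$ intervals of that level behave in this way. Inside each, the cascade can grow again by a factor $u$ on a subinterval too short to be detected, and this has probability about $u^{-\kappa}$. Such a burst, of height $2^{-jt}2^{jD(t)/\kappa}$, therefore occurs somewhere. The data do not reveal where, so the band must leave room for it in nearly all of these intervals.

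**Corollary 3.2.** *Suppose also that $\Pr(W>1)>0$ and $t_0<r$, and let $\gamma<1/\{\kappa(2t_0+1)\}$. Let $\mathcal A$ be any set of functions with $\Pi(\mathcal A)>0$. No sequence of bands has both of the following properties at every $h\in\mathcal A$:*

*(i) $\liminf_nP_h(B_n\text{ covers }h)>0$;*

*(ii) for all $t<t_0$ and $M<\infty$, $\ \sup\{|B_n(x)|:\ h\in\mathcal C(t,x,M)\}=O_{P_h}(n^{\gamma-t/(2t+1)})$.*

*Proof.* Choose $t<t_0$ and $0<\delta<1/2$ with $t/(2t+1)-\gamma>\rho(t_0)+\delta$. By Proposition 2.2, for almost every $h$ the set of $x$ in (ii) has measure at least $1/2$ for some $M$. If (i) and (ii) held, the event in Theorem 3.1 with $q=0$ would have $P_h$-probability with positive limit inferior for almost every $h\in\mathcal A$. By Fatou's lemma, this contradicts the theorem. □

**3.2. Construction of a band.** Put
$$L=\lfloor\log_2(\sqrt n/\log n)\rfloor,\qquad \lambda=2^{-L},\qquad s_j=2^{j/2}\lambda.$$
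Thus $L\asymp\log n$, and $s_j$ is the noise threshold for $c_I$ at level $j$.

*Center.* Split the sample into $24L$ blocks of equal size, discarding any remainder. For $l(I)<3L$, let $\hat\beta_I$ be the median of the block means of $Y_i\phi_I(X_i)$. Otherwise set $\hat\beta_I=0$. The center is the hard thresholding estimator
$$\hat h=\sum_I\hat\beta_I\mathbf 1\{|\hat\beta_I|>\lambda\}\phi_I.$$

*Tail index.* With $j_1=\lceil\sqrt L\rceil$ and $\hat W_I=\sqrt2\,|\hat\beta_I/\hat\beta_{I^+}|$, set
$$\hat\tau(q)=-1-\frac1L-\log_2\Big(2^{-j_1}\sum_{l(I)=j_1}\hat W_I^q\Big),\qquad \hat\kappa=\sup\{q+2\hat\tau(q):\ q\ge0,\ \hat\tau(q)\ge0\}.$$

*Radius.* For an array $v=(v_I)$ and $j\ge1$, define the intervals at which $v$ crosses the threshold:
$$\mathcal S_j(v,u)=\{I:\ l(I)=j,\ |v_I|\le u\lambda,\ |v_{I^+}|\ge\lambda/u\}.$$
Let $\hat N_j=\#\mathcal S_j(\hat\beta,3)$. Call $I$ *stopped* if it is a maximal dyadic interval with $|\hat\beta_I|\le\lambda$. Put
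$$b_J=\begin{cases}2s_j(L^5\hat N_j)^{1/\hat\kappa}&\text{if }J\text{ is contained in a stopped interval of level }j,\\ 2s_{l(J)}&\text{otherwise.}\end{cases}$$
Our band is
$$C_n(x)=[\hat h(x)-\sigma_n(x),\ \hat h(x)+\sigma_n(x)],\qquad \sigma_n(x)=\lambda+\sum_{l(J)\le L^2}b_J|\psi_J(x)|. \tag{4}$$
If any quantity is undefined, set $C_n(x)=\mathbb R$. The factor $\hat N_j^{1/\hat\kappa}$ is a multiplicity correction for the bursts that may be hidden below level $j$.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.5 hold. For $\Pi$-almost every $h_0$ and all $\delta>0$ and $M<\infty$, the following hold with $P_{h_0}$-probability tending to one.*

*(i) $C_n$ covers $h_0$.*

*(ii) Simultaneously for all $x$ and all $t\in T\cap(0,r]$ such that $h_0\in\mathcal C(t,x,M)$,*
$$|\hat h(x)-h_0(x)|\le C\Big(\frac{\log^2n}{n}\Big)^{t/(2t+1)},\qquad |C_n(x)|\le n^{-\rho(t)+\delta}.$$
*The constant $C$ depends only on $M$, $\psi$ and the law of $W$.*

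*Proof.* See Appendix B.2. □

**3.3. Pointwise optimality up to logarithms.** The level at which the coefficients meet the noise is random, and the bounds above absorb its fluctuations into $n^{\pm\delta}$. The band $C_n$ tracks these fluctuations too.

**Theorem 3.4.** *Suppose that Assumptions 2.1, 2.4, and 2.5 hold. For each $q\in Q$ there is $A<\infty$ such that, for every sequence of bands $B_n$ and every $\delta>0$,*
$$\mathbb P\Big(B_n\text{ covers }h_0\ \text{ and }\ \mu_q\{x:\ |B_n(x)|\le(\log n)^{-A}|C_n(x)|\}\ge\delta\Big)\to0.$$
*Moreover, with $t=\tau'(q)$, $\ \mu_q\{x:\ |C_n(x)|>n^{-\rho(t)+\delta}\}\to0$ in $\mathbb P$-probability.*

*Proof.* See Appendix B.3. □

**Example 3.5.** Let $\log_2W$ be normal with mean $-t_0<0$ and variance $v/\log2$, where $2v<t_0^2$. Then
$$\tau(q)=t_0q-\frac{vq^2}2-1,\qquad D(t)=1-\frac{(t-t_0)^2}{2v}.$$
With $\Delta=(t_0^2-2v)^{1/2}$,
$$\kappa=\begin{cases}2/(t_0-\Delta),&\Delta\le1/2,\\ (t_0+1/2)^2/v-2,&\Delta>1/2.\end{cases}$$
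In the first regime $\rho(t_0)=(t_0+\Delta)/(4t_0+2)$, so nearly half of the estimation exponent can be lost. In the second regime the likeliest bursts grow fast enough to be detected, and slower bursts determine the width.

For $t_0=1/2$ and $v=0.08$, we get $T=(0.1,0.9)$, $\kappa=10$ and $\rho(t_0)=1/5$. This is the example in the introduction.

## 4. Discussion

For cascades whose multipliers can exceed one, locally adaptive estimation and locally adaptive uniform inference have different exponents. The gap $D(t)/\{\kappa(2t+1)\}$ tends to zero at the rough end of the spectrum, but it is positive at Lebesgue-typical points. No choice of prior, criterion function or self-similarity condition removes it on a set of paths of positive probability.

The results have several limits. The band (4) uses the wavelet and the design density, and its guarantee is for each fixed cascade law. We do not know whether the same width is attainable with an unknown wavelet, or in quantile regression with general heteroskedasticity. The lower bounds concern $\mu_q$-most points and say nothing about one designated point. We have not optimized the powers of $\log n$.

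## Appendices

## A. Properties of the cascade

Let $R=\sum_j\max_{l(I)=j}c_I$ and $p_0=q_0\wedge1$.

**Lemma A.1.**

*(i) $\mathbb ER^{p_0}<\infty$, $\|h_0\|_2\le R$ and $\|h_0\|_\infty\le CR$. There are $t_1,t_2>0$ such that, almost surely, $2^{-jt_2}\le c_I\le2^{-jt_1}$ for all $I$ of sufficiently large level $j$.*

*(ii) $T$ is bounded and bounded away from zero, and $q+2\tau(q)\le\kappa$ for all $q\in Q$.*

*(iii) If $h_0\in\mathcal C(t,x,M)$ with $t\le r$, and $x\in J^*$, then $c_J\le CM|J|^t$ once $l(J)$ exceeds a constant depending on $S$.*

*Proof.* (i) We have $\mathbb E\max_{l(I)=j}c_I^{q_0}\le2^{-j\tau(q_0)}$. Jensen's inequality and subadditivity of $u\mapsto u^{p_0}$ give the moment bound. The norm bounds follow by summing over levels. For the last claim, apply Markov's inequality with exponents $q_0$ and $-1$, and then the Borel–Cantelli lemma.

(ii) For $t\in T$ we have $0<D(t)\le\min\{q_0t-\tau(q_0),\,-t-\tau(-1)\}$, which gives the first claim. The second follows from (3) if $\tau(q)\ge0$. If $\tau(q)<0$, then $\tau'(q)>0$ and concavity give $q<q_0\le\kappa$.

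(iii) Subtract the approximating polynomial and use the vanishing moments of $\psi$. □

The *$q$-tilted law* of $W$ is $2^{1+\tau(q)}w^q\Pr(W\in dw)$. Under it, $-\log_2W$ has mean $\tau'(q)$ and all exponential moments. We use two changes of measure.

* For any real $q$, the law with density $\Lambda_k=\sum_{l(J)=k}c_J^q|J|^{-\tau(q)}$ relative to $\Pi$ is obtained by choosing $J$ uniformly at level $k$ and tilting the $k$ multipliers that lead to it. This follows by multiplying the densities.
* For $q\in Q$, let $\mathbb P_q(dh_0,dx)=\Pi(dh_0)\mu_q(dx)$. Under this probability measure $x$ is uniform. Given $x$, all multipliers and signs are independent. The multipliers of the intervals $I_j(x)$ are $q$-tilted, and all other variables keep their laws (Kahane and Peyrière, 1976; Lyons, 1997).

*Proof of Proposition 2.2.* Work under $\mathbb P_q$ and put $t=\tau'(q)$. By the strong law, $c_{I_i(x)}=2^{-i(t+o(1))}$. Lemma A.1(iii) then gives $t(x)\le t$.

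For the reverse inequality, let $R_I=\sum_{l\ge l(I)}\max\{c_J:\ J\subset I,\ l(J)=l\}$. Decomposing along the path to $x$ gives
$$R_{I_j(x)}\le\sum_{i\ge j}c_{I_i(x)}(1+R_i'),$$
where each $R'_i$ is distributed as a product of independent copies of $W$ and $R$. By Borel–Cantelli, $1+R_i'=2^{o(i)}$, so $R_{I_j(x)}\le2^{-j(t-o(1))}$. Since $x$ is uniform, Borel–Cantelli also shows that the ball of radius $(S+2)2^{-j}$ around $x$ lies in $I_{j-\lceil\sqrt j\rceil}(x)$ for all large $j$.

Fix a non-integer $t'<t$, let $d=\lfloor t'\rfloor$, and let $f_l$ be the level-$l$ part of (2). The preceding bounds give a finite random $K$ such that, for all $j$ and $|y-x|\le2^{-j}$,
$$\sum_{l\ge j}|f_l(y)|\le K2^{-jt'},\qquad |f_j^{(i)}(y)|\le K2^{j(i-t')}\quad(i\le d+1).$$
Let $P$ be the sum over $l$ of the degree-$d$ Taylor polynomials of $f_l$ at $x$. For $2^{-j-1}<|y-x|\le2^{-j}$,
$$|h_0(y)-P(y)|\le K\sum_{l<j}2^{l(d+1-t')-j(d+1)}+K2^{-jt'}+K\sum_{l\ge j}\sum_{i\le d}2^{l(i-t')-ji}\le CK2^{-jt'}.$$
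Hence $t(x)\ge t'$. □

The next lemma produces tall bursts with small $L^2$-norm.

**Lemma A.2.** *There is $A_1<\infty$ with the following property. For every integer $d\ge0$ and all sufficiently small $p>0$, there is $k\ge1$ such that the event $E_p$ defined by the following two conditions has probability at least $p$:*

*(a) $\|h_0\|_2\le(\log1/p)^{A_1}$;*

*(b) some $J$ of level $k$ satisfies $c_{J'}\ge p^{-1/\kappa}(\log1/p)^{-A_1}$ for all $J'\subset J$ with $l(J')\le k+d$.*

*The event $E_p$ does not depend on the signs and is invariant under automorphisms of the dyadic tree.*

*Proof.* The last claim holds because $\|h_0\|_2^2=\sum_Jc_J^2|J|$. If $\kappa=\infty$, take $k=A_1=1$. Then $\Pi(E_p)\to1$ as $p\to0$.

Let $\kappa<\infty$, let $q_*>0$ attain the supremum in (3), and put $a=-\tau'(q_*)$. By concavity, either $a=1/2$, or $q_*$ is the larger zero of $\tau$ and $0<a<1/2$. In both cases,
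$$0<a\le1/2,\qquad aq_*+\tau(q_*)=a\kappa. \tag{A.1}$$

Let $\hat\Pi$ have density $\Lambda_k$ with $q=q_*$, and let $J_0\supset\dots\supset J_k$ be the tilted path. Then $\Gamma_i=\log_2c_{J_i}-ai$ is a centered, non-degenerate random walk. By the Berry–Esseen theorem, $|\Gamma_k|\le K$ has probability at least a constant times $k^{-1/2}$ if $K$ is a large constant.

On this event, rotating the increments cyclically to start at a maximum of the walk makes all partial sums at most $K$. Each of the $k$ rotations preserves the law. Hence
$$F=\Big\{\Gamma_k\ge-K,\ \max_{i\le k}\Gamma_i\le K\Big\}$$
has probability at least a constant times $k^{-3/2}$. On $F$, (A.1) gives
$$c_{J_k}\ge2^{ak-K},\qquad |\beta_{J_i}|\le2^K,\qquad c_{J_i}^{q_*}2^{i\tau(q_*)}\le C2^{ia\kappa}.$$

Condition on a path in $F$. The remaining multipliers have their original law. For large $k$, each of the following three events has conditional probability at least $0.9$.

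1. $\Lambda_k\le C2^{ka\kappa}$. Indeed, the conditional mean of $\Lambda_k$ is at most $\sum_{i\le k}c_{J_i}^{q_*}2^{i\tau(q_*)}$.
2. $\|h_0\|_2\le k^{2/p_0}$. Decomposing along the path bounds $\|h_0\|_2$ by $2^K$ times a sum of $k+1$ variables with bounded moments of order $p_0$.
3. $c_{J'}\ge\eta_dc_{J_k}$ for all $J'\subset J_k$ with $l(J')\le k+d$, where $\eta_d>0$ is a small constant.

The intersection of $F$ with these events has probability at least a constant times $k^{-3/2}$. Since $d\Pi=d\hat\Pi/\Lambda_k$, the following has $\Pi$-probability at least $k^{-2}2^{-ka\kappa}$ for large $k$: $\|h_0\|_2\le k^{2/p_0}$, and some $J$ of level $k$ has $c_{J'}\ge\eta_d2^{ak-K}$ for all $J'\subset J$ with $l(J')\le k+d$.

Take the largest $k$ with $k^{-2}2^{-ka\kappa}\ge p$. Then $k\asymp\log(1/p)$ and $2^{ak}\asymp(k^2p)^{-1/\kappa}$. The lemma follows with $A_1=1+2/p_0+2/\kappa$. □

## B. Proofs of the main results

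**B.1. Proofs of the results in Section 3.1.** Fix $q\in Q$ and put $t=\tau'(q)$. Let $\lambda'=\lambda L^{-A_0}$, where $A_0>1$ is a large constant chosen below that depends only on the law of $W$.

Let $\mathcal L$ be the family of maximal dyadic intervals with $|\beta_I|\le\lambda'$. It is almost surely a finite partition of $[0,1)$, and we write $I(x)$ for its member containing $x$. Let $\mathcal G$ be generated by $\mathcal L$ and by the multipliers and signs of its members and their ancestors.

Given $\mathcal G$, the subtrees $(W_J,\zeta_J)_{J\subsetneq I}$, $I\in\mathcal L$, are independent with their original law. In particular,
$$V_I=\Big(\sum_{J\subset I}\beta_J^2\Big)^{1/2}\Big/|\beta_I|$$
is distributed as $\|h_0\|_2$. The measure $\nu=\mathbb E[\mu_q\mid\mathcal G]$ spreads $M_I$ uniformly over each $I\in\mathcal L$, and its total mass has mean one.

Call $I\in\mathcal L$ of level $j$ *regular* if
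$$|j(t+\tfrac12)-L|\le L^{2/3}\quad\text{and}\quad|\beta_I|\ge\lambda'/L.$$
Under $\mathbb P_q$, the sequence $-\log_2|\beta_{I_j(x)}|$ is a random walk with drift $t+1/2$. With probability tending to one, during its first $3L$ steps it stays within $L^{2/3}/2$ of its mean and has no step larger than $\log_2L$. These claims follow from Kolmogorov's inequality and from a union bound with exponential moments. Thus
$$\mathbb P_q(I(x)\text{ is regular})\to1. \tag{B.1}$$

Define
$$w_j=s_j^{1-q/\kappa}2^{-j\tau(q)/\kappa}. \tag{B.2}$$
For regular $I$ of level $j$, we have $c_I=s_jL^{O(1)}=2^{-jt}n^{o(1)}$ and $2^j=n^{1/(2t+1)+o(1)}$. Since $D(t)=qt-\tau(q)$, it follows uniformly over such $I$ that
$$M_I=n^{-D(t)/(2t+1)+o(1)},\qquad c_IM_I^{-1/\kappa}=w_jL^{O(1)}=n^{-\rho(t)+o(1)}. \tag{B.3}$$

Put $A_2=A_1+3/\kappa+1$. Given a band $B_n$, define its *narrow set*
$$\mathcal N=\big\{x:\ I=I(x)\text{ is regular and }|B_n(x)|\le L^{-A_2}c_IM_I^{-1/\kappa}\big\}.$$
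It depends only on $\mathcal G$ and the data.

**Lemma B.1.** *For every $\delta>0$, $\ \mathbb P(B_n\text{ covers }h_0,\ \nu(\mathcal N)\ge\delta)\to0$.*

*Proof.* **(i) Reduction to separated intervals.** Fix $\epsilon>0$. Choose $\eta>0$ such that $G=\{y\in[0,1):|\psi(y)|\ge\eta\}$ has positive measure. By ergodicity of the doubling map, there is $d$ such that
$$G_d=\{y\in[0,1):\ 2^iy\bmod1\in G\text{ for some }0\le i\le d\}$$
has measure at least $1-\epsilon$.

For regular $I$, set $p_I=L^3M_I$. Since $D(t)>0$, (B.3) gives $\log(1/p_I)\asymp L$. Let $k_I$ be the integer in Lemma A.2 for $p_I$ and $d$. Define
$$\mathcal N'=\{x\in\mathcal N:\ 2^{l(I)+k_I}x\bmod1\in G_d,\text{ where }I=I(x)\}.$$
Then $\nu(\mathcal N\setminus\mathcal N')\le\epsilon\,\nu([0,1))$. By Markov's inequality, outside an event of probability $2\epsilon/\delta+1/L$ we have $\nu(\mathcal N\setminus\mathcal N')\le\delta/2$ and $\nu([0,1))\le L$.

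Sort the regular intervals by level and by position modulo a fixed large power of two. For large $n$, this gives at most $L$ classes, and within each class the sets $I^*$ are disjoint. Since $\epsilon$ is arbitrary, it suffices to prove, uniformly over classes $\mathcal K$ and on $\{\nu([0,1))\le L\}$, that
$$\mathbb P\Big(B_n\text{ covers }h_0,\ \sum_{I\in\mathcal K}\nu(\mathcal N'\cap I)\ge\frac{\delta}{2L}\ \Big|\ \mathcal G\Big)=O(L^{-2}). \tag{B.4}$$

**(ii) A coupling.** Condition on $\mathcal G$, and write $\Pi$ also for the law of a subtree. By Lemma A.2,
$$\Pi=p_I\,\Pi(\cdot\mid E_{p_I})+(1-p_I)\Pi_I'$$
for a probability measure $\Pi'_I\le2\Pi$.

Construct a function $h^\circ$ by drawing the subtree below each $I\in\mathcal K$ from $\Pi'_I$, and all other subtrees from $\Pi$. Independently, mark each $I\in\mathcal K$ with probability $p_I$. Replace each marked subtree by an independent draw from $\Pi(\cdot\mid E_{p_I})$. The resulting function has exactly the conditional law of $h_0$, so we take it to be $h_0$. The marks and replacements are independent of $h^\circ$.

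The expected number of marks is at most $L^4$. By Markov's inequality and Lemma A.1(i), with probability $1-O(L^{-2})$ there are at most $L^6$ marks and every discarded subtree has $V_I\le L^{6/p_0}$. Every replacement has $V_I\le CL^{A_1}$. Orthogonality and $n\lambda^2\asymp L^2$ then give
$$n\|h_0-h^\circ\|_2^2\le CL^{8-2A_0}\big(L^{12/p_0}+L^{2A_1}\big)\le L^{-4},$$
provided $A_0$ and $n$ are large enough. By Assumption 2.4, the laws of the sample under $h_0$ and $h^\circ$ are then within $O(L^{-2})$ in total variation. In proving (B.4), we may therefore generate the sample from $h^\circ$.

**(iii) The band misses a burst.** Condition also on $h^\circ$ and this sample. Now $B_n$ and $\mathcal N'$ are fixed, while the marks and replacements keep their law. Because the sets $I^*$ are disjoint, the restrictions of $h_0$ to the intervals $I\in\mathcal K$ are independent.

Suppose that $I$ is marked. Choose $J$ uniformly among the intervals of its new subtree that satisfy Lemma A.2(b). By automorphism invariance, $J$ is uniform among all descendants of $I$ at depth $k_I$. Hence $|J\cap\mathcal N'|>0$ with probability at least $|\mathcal N'\cap I|/|I|$.

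In that case, the definition of $\mathcal N'$ provides $J'\subset J$, at most $d$ levels below $J$, such that $|\psi_{J'}|\ge\eta$ on a subset of $\mathcal N'\cap J'$ of positive measure. We can choose $J'$ without looking at the new signs. On that subset, flipping $\zeta_{J'}$ changes $h_0(x)$ by at least
$$2\eta\,c_I\,p_I^{-1/\kappa}(\log1/p_I)^{-A_1}>|B_n(x)|$$
for large $n$. So at most one of the two values of this sign is compatible with coverage.

Coverage on $I$ therefore fails with probability at least
$$\frac{p_I|\mathcal N'\cap I|}{2|I|}=\frac{L^3}2\,\nu(\mathcal N'\cap I).$$
When the sum in (B.4) is at least $\delta/(2L)$, independence bounds the coverage probability by $\exp(-\delta L^2/4)$. This proves (B.4). □

It remains to pass from $\nu$ to $\mu_q$, which may be singular.

**Lemma B.2.** *For every $\delta>0$, $\ \mathbb P(B_n\text{ covers }h_0,\ \mu_q(\mathcal N)\ge\delta)\to0$.*

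*Proof.* Fix $\delta'>0$. Let $\tilde{\mathcal N}=\mathcal N$ if $\nu(\mathcal N)<\delta'$, and $\tilde{\mathcal N}=\emptyset$ otherwise. Extend $\mathbb P_q$ by drawing the sample from $P_{h_0}$. By Lemma B.1 and Markov's inequality, the probability in question is at most $o(1)+\delta^{-1}\mathbb P_q(x\in\tilde{\mathcal N})$.

Write $\mu_q(I)=M_I\Lambda_I$ and $\Lambda=\mu_q([0,1))$. Given $\mathcal G$, the pair $(\Lambda_I,V_I)$ is distributed as $(\Lambda,\|h_0\|_2)$. Hence, for every $K$,
$$\mathbb P_q(V_{I(x)}>K)=\mathbb E\big[\Lambda\mathbf 1\{\|h_0\|_2>K\}\big], \tag{B.5}$$
so $V_{I(x)}$ is bounded in probability.

Let $h^-$ be $h_0$ with the terms $J\subsetneq I(x)$ deleted. Then $\sqrt n\|h_0-h^-\|_2\le\sqrt n\lambda'V_{I(x)}\to0$ in $\mathbb P_q$-probability. Drawing the sample from $h^-$ therefore changes the expectation of any $[0,1]$-valued variable by $o(1)$.

Given $\mathcal G$ and the subtrees below the other members of $\mathcal L$, the mean of $\mu_q$ on $I$ is a multiple of Lebesgue measure. So when the sample comes from $h^-$, the point $x$ is uniform on $I(x)$ given $\mathcal G$, $I(x)$ and the sample. Switching to this sample and back, we obtain
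$$\mathbb P_q(x\in\tilde{\mathcal N})=\mathbb E\sum_{I\in\mathcal L}M_I\Lambda_I\frac{|\tilde{\mathcal N}\cap I|}{|I|}+o(1)\le K\delta'+\mathbb E[\Lambda\mathbf 1\{\Lambda>K\}]+o(1).$$
Let $n\to\infty$, then $\delta'\to0$, and then $K\to\infty$. □

*Proof of Theorem 3.1.* By (B.3), for large $n$ every $x$ with $I(x)$ regular and $|B_n(x)|\le n^{-\rho(t)-\delta}$ lies in $\mathcal N$. By (B.1), the expected $\mu_q$-mass of the irregular intervals tends to zero. Apply Lemma B.2 with $\delta/2$. □

**B.2. Proofs of the results in Section 3.2.** Let $N_j=\#\mathcal S_j(\beta,2)$.

**Lemma B.3.** *Fix $q\in Q$. Almost surely, the following hold for all large $L$ and all $1\le j\le3L$.*

*(i) If $I\in\mathcal S_j(\beta,2)$, $J\subset I$ and $l(J)\le L^2$, then $c_J\wedge2s_{l(J)}\le2s_j(L^5N_j)^{1/\kappa}$.*

*(ii) $\#\mathcal S_j(\beta,4)\le L^3s_j^{-q}2^{-j\tau(q)}$.*

*Proof.* (i) If $\kappa=\infty$, then $c_J\le c_I\le2s_j$. Otherwise $\kappa=q_*+2\tau_*$ with $q_*>0$ and $\tau_*=\tau(q_*)\ge0$. Condition on the multipliers up to level $j$. For $I\in\mathcal S_j(\beta,2)$ and $l\ge j$,
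$$\mathbb E\sum_{J\subset I,\ l(J)=l}(c_J\wedge2s_l)^\kappa\le c_I^{q_*}2^{-(l-j)\tau_*}(2s_l)^{2\tau_*}=c_I^{q_*}(2s_j)^{2\tau_*}\le(2s_j)^\kappa.$$
Summing over the $N_j$ intervals and using Markov's inequality bounds the failure probability for each pair $(j,l)$ by $L^{-5}$. There are at most $3L^3$ pairs, so Borel–Cantelli applies.

(ii) For $q\ge0$, the count is at most $2\sum_{l(I)=j-1}(4c_I/s_{j-1})^q$. For $q<0$, it is at most $\sum_{l(I)=j}\{c_I/(4s_j)\}^q$. In both cases its mean is at most $Cs_j^{-q}2^{-j\tau(q)}$. The total failure probability is $O(L^{-2})$, which is summable. □

Let $\Omega_n=\{\sup_I|\hat\beta_I-\beta_I|\le\lambda/12\}$.

**Lemma B.4.** *For almost every $h_0$, we have $P_{h_0}(\Omega_n)\to1$, and on $\Omega_n$, for all large $n$,*
$$1/\kappa\le1/\hat\kappa\le1/\kappa+C/L.$$

*Proof.* The variable $Y\phi_I(X)$ has mean $\beta_I$, and its variance is bounded uniformly in $I$. By Chebyshev's inequality, each block mean is within $C\sqrt{L/n}$ of $\beta_I$ with probability at least $3/4$. By Hoeffding's inequality, the median is that close with probability at least $1-e^{-3L}$. Fewer than $2^{3L}$ coefficients are estimated, and $\sqrt{L/n}=o(\lambda)$. The other coefficients satisfy $|\beta_I|\le R2^{-3L/2}=o(\lambda)$. This proves the first claim.

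Fix $\bar q>q_0$. The process $2^{-j}\sum_{l(I)=j}W_I^q-\mathbb EW^q$ vanishes at $q=0$, and its derivative has variance $O(2^{-j})$ on $[0,\bar q]$. Its supremum norm there has second moment $O(2^{-j})$, so it is at most $2^{-j/4}$ eventually, almost surely.

By Lemma A.1(i), on $\Omega_n$ we have $\hat W_I/W_I=1+O(n^{-1/3})$ uniformly at level $j_1$. Since $2^{-j_1/4}=o(1/L)$,
$$\tau-2/L\le\hat\tau\le\tau\quad\text{on }[0,\bar q].$$

If $\kappa<\infty$, take $\bar q$ beyond the larger zero of $\tau$. The concave function $\hat\tau$ is positive at $q_0$ and negative at $\bar q$, hence negative beyond $\bar q$. Thus $\hat\kappa\le\kappa$. At $q=(1-\theta)q_*+\theta q_0$ with $\theta=2/\{L\tau(q_0)\}$, concavity gives $\tau(q)\ge2/L$. So $\hat\tau(q)\ge0$, and $\hat\kappa\ge\kappa-C/L$.

If $\kappa=\infty$, then $\hat W_I\le1+O(n^{-1/3})$. Hence $\hat\tau(L)\ge\hat\tau(q_0)-o(1)>0$, and $\hat\kappa\ge L$. □

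*Proof of Theorem 3.3.* Work on $\Omega_n$ with $n$ large. Then
$$\mathcal S_j(\hat\beta,1)\subset\mathcal S_j(\beta,2)\subset\mathcal S_j(\hat\beta,3)\subset\mathcal S_j(\beta,4). \tag{B.6}$$
Every stopped interval has level $1\le j\le3L$ and belongs to $\mathcal S_j(\hat\beta,1)$.

**(i) Coverage.** Write $\hat h-h_0=\sum_Je_J\psi_J$. Whether or not $\hat\beta_J$ is retained,
$$|e_J|\le c_J\wedge2s_{l(J)}. \tag{B.7}$$
Lemma B.3(i), together with $\hat N_j\ge N_j$ and $\hat\kappa\le\kappa$, gives $|e_J|\le b_J$ for $l(J)\le L^2$. By Lemma A.1(i), the remaining levels contribute at most $C2^{-t_1L^2}\le\lambda$. So $C_n$ covers $h_0$.

**(ii) Error and width.** Only a bounded number of wavelets of each level are nonzero at $x$. If $h_0\in\mathcal C(t,x,M)$, then (B.7) and Lemma A.1(iii) give
$$|\hat h(x)-h_0(x)|\le C\lambda+C\sum_j(2^{-jt}\wedge s_j)\le C\lambda^{2t/(2t+1)}.$$
The constant is uniform in $t$ because $T$ is bounded away from zero.

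For the width, fix $q\in Q$ and define $w_j$ by (B.2). The ratio
$$w_{j+1}/w_j=2^{\{1-(q+2\tau(q))/\kappa\}/2}$$
does not depend on $j$, and it is at least one by Lemma A.1(ii). If $J$ lies in a stopped interval of level $j$, then Lemmas B.3(ii) and B.4, together with (B.6) and $\hat N_j\le2^{3L}$, give $b_J\le CL^{8/\kappa}w_j$.

Define
$$j^*(x)=\max\{l(J):\ x\in J^*,\ |\beta_J|\ge\lambda/2\},$$
and suppose that $\psi_J(x)\ne0$. If $J$ lies in no stopped interval, then $l(J)\le j^*(x)$. If it lies in a stopped interval $I$, then $x\in(I^+)^*$ and $l(I)\le j^*(x)+1$. Summing in (4) yields, for every $x$,
$$|C_n(x)|\le CL^{2+8/\kappa}\big(s_{j^*(x)}+w_{j^*(x)}\big). \tag{B.8}$$

If $h_0\in\mathcal C(t,x,M)$, Lemma A.1(iii) gives $2^{j^*(x)(t+1/2)}\le C/\lambda$. Both $s_j$ and $w_j$ are nondecreasing, so uniformly in $x$ and $t$,
$$|C_n(x)|\le n^{o(1)}\big(n^{-t/(2t+1)}+n^{-\rho_q(t)}\big),\qquad \rho_q(t)=\frac{t-\{qt-\tau(q)\}/\kappa}{2t+1}.$$
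On $T$ we have $\rho(t)\le t/(2t+1)$.

The function $\inf_{q\in Q}\{qt-\tau(q)\}$ equals $D$ on $T$. It is finite, concave and upper semicontinuous on the compact closure of $T$, hence continuous there. By compactness, finitely many $q\in Q$ suffice to make $\max_q\rho_q\ge\rho-\delta/2$ on $T$. Apply the last display to these values. Taking $\delta$ along a sequence tending to zero gives a single exceptional null set. □

**B.3. Proofs of the results in Section 3.3.**

*Proof of Theorem 3.4.* Use the notation of Appendix B.1, and let $j$ be the level of $I(x)$. The law of $h_0$ under $\mathbb P_q$ is absolutely continuous with respect to $\Pi$. So (B.8) holds with $\mathbb P_q$-probability tending to one. The same is true of each of the following events.

* The interval $I(x)$ is regular, by (B.1).
* Every $J\subset I(x)$ has $|\beta_J|\le\lambda'V_{I(x)}<\lambda/2$, by (B.5).
* The point $x$ is at distance at least $|I(x)|/L$ from the endpoints of $I(x)$, because $x$ is uniform on $I(x)$ given that interval.

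On these events, any $J$ with $x\in J^*$ and $(S+1)|J|<|I(x)|/L$ lies inside $I(x)$, and so has $|\beta_J|<\lambda/2$. Therefore $j^*(x)\le j+\log_2\{(S+1)L\}$.

Since $D(t)>0$, we also have $s_j\le w_j$ for regular intervals and large $n$. Now (B.8) and (B.3) give a constant $A_3$ such that, with $I=I(x)$,
$$\mathbb P_q\big(I\text{ is regular and }|C_n(x)|\le L^{A_3}c_IM_I^{-1/\kappa}\big)\to1.$$
Together with (B.3), this proves the second assertion.

For the first, take $A=A_2+A_3+1$. Outside a set whose expected $\mu_q$-mass tends to zero, $|B_n(x)|\le(\log n)^{-A}|C_n(x)|$ implies $x\in\mathcal N$. Lemma B.2 with $\delta/2$ completes the proof. □
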